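\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{remark}{{\bf Remark}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{asp}{{\bf Assumption}}
\newtheorem{corol}{{\bf Corollary}}
\newtheorem{example}{{\bf Example}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\textbf{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{A dimension barrier for common Lyapunov function analysis of event-triggered anytime control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stability of event-triggered sequence-based anytime control (E-SAC) is certified by a matrix built from the growth and contraction rates of one common Lyapunov function. We ask how much can be gained by optimising this function together with the control laws. For controllable single-input linear plants of order $n\geq2$, with an invertible system matrix $A$ of spectral radius $\lambda>1$, the test can be passed if and only if the stationary probability of an empty buffer is below $1/D(A)$, where $D(A)$ depends only on the plant. If only powers of quadratic forms are allowed, this number is exactly the Lyapunov (Kaplan--Yorke) dimension $L$ of $A$, to which stable modes also contribute. For arbitrary Lyapunov functions and non-linear laws, we prove that $1+(L-1)/(1+\frac{\ln (eL)}{2\ln\lambda})\leq D(A)\leq L$, and that $D(A)=n$ whenever $|\det A|\geq\sqrt{en}$. Plants built from Gauss sums attain the lower bound asymptotically and show that the order $\sqrt n$ cannot be reduced. The barrier is due to the analysis: in the same disturbance-free model, a deadbeat law keeps some positive moment of the state bounded however rarely the processor is available.
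\end{abstract}

\section{Introduction}
A controller that shares its processor and its sensor link with other tasks cannot compute a fresh input at every sampling instant. Anytime control \cite{bb} adapts the computation to the resources at hand. Its sequence-based form \cite{qg} spends spare resources on future inputs, which are kept in a buffer. An event-triggered version (E-SAC) was analysed in \cite{qgmy}. Dang, Ling and Quevedo \cite{dlq} treated E-SAC with several control laws and showed that the loop is stochastically stable if a \emph{certification matrix} is Schur stable. Markovian resources were studied in \cite{qmg} and, with a second buffer at the actuator, in \cite{lqlv}.

The results of \cite{qg,qgmy,dlq,qmg,lqlv} describe the plant through a single function $V$, which grows by at most a factor $\alpha$ in open loop and contracts by a factor $\rho$ under feedback. Rate conditions of this kind are also standard for packet losses \cite{hbh,cih}. It is noted in \cite[Remark 4]{dlq} that requiring a common $V$ may be conservative. However, the requirement leaves the designer much freedom. The function need not be quadratic, convex, homogeneous or continuous, and the laws may be non-linear. One might hope that a good choice removes the conservatism.

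The classical converse for lossy feedback does not settle this. It says that mean-square stabilisation of a single-input linear plant under independent dropouts needs a dropout probability below $1/M^2$, where $M$ is the product of the moduli of the unstable eigenvalues \cite{elia}. A certificate only has to bound $\E\{V(x_k)\}$, and $V$ may grow arbitrarily slowly. Indeed, for a scalar linear plant every dropout probability below one can be certified. We are not aware of an earlier limit that holds for all admissible $V$ and all control laws.

In the present work, we establish such a limit for controllable single-input linear plants with an invertible, unstable system matrix. The best certificate tolerates an empty buffer for a fraction $1/D(A)$ of the time (Theorem~\ref{thReduce}). For powers of quadratic forms, the corresponding number is the Lyapunov dimension $L$ of Kaplan and Yorke \cite{ky} (Theorem~\ref{thQuad}). Our main result, Theorem~\ref{thMain}, bounds what all other choices can add. At a fixed spectral radius, they raise the tolerated fraction by at most a factor of order $\ln L$. If $|\det A|\geq\sqrt{en}$, they add nothing, and the limit is exactly $1/n$. Theorem~\ref{thSharp} shows that the logarithmic factor is asymptotically exact, including its constant, and that $\sqrt n$ is the right order.

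Three ingredients are borrowed. The first is the Riccati identity behind \cite{em,elia}. The second is Weyl's inequality \cite{weyl}, which makes the quadratic case short. The third comes from Sch\"affer's inequality $|\det T|\,\|T^{-1}\|\leq\sqrt{en}\,\|T\|^{n-1}$ for induced matrix norms \cite{schaffer}, whose constant was recently shown to be asymptotically sharp \cite{hsz}. Our constant $\sqrt{en}$ arises from the same optimisation over a radius as in the proof given in \cite{sz}. Our extremal plants contain the matrices used for that problem by Queff\'elec \cite{queffelec}, who combined Bourgain's power-sum argument \cite{gmp} with an example of Montgomery \cite{montgomery}. These tools concern norms. The main new step is an amplification argument that reaches functions $V$ with no scaling property and no prescribed growth.

Section II reviews E-SAC and its certificate. Section III reduces the search for a certificate to the number $D(A)$. Section IV bounds this number, and Section V shows that the bounds are sharp. Section VI gives numerical examples, and Section VII concludes. Proofs are collected in the Appendix.

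\textit{Notation:} $|x|$ is the Euclidean norm and $x(i)$ is the $i$-th entry of $x$. The symbols $\succ,\prec$ denote strict entrywise inequalities, and $[a]_+=\max\{a,0\}$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\R_{\geq0}$. A matrix is Schur stable if its spectral radius is less than one. Expectation is written $\E\{\cdot\}$.

\section{Review: E-SAC and its certification matrix}
We recall the model of \cite{dlq}. The plant is
\begin{equation}
x_{k+1}=f(x_k,u_k),\qquad x_k\in\R^n,\quad u_k\in\R, \label{plant}
\end{equation}
with a given initial state. If $|x_k|\leq d$, the sensor is silent, the buffer is cleared and $u_k=0$. Otherwise the sensor transmits, and the controller obtains $N_k$ processing units, where a dropout counts as $N_k=0$.

\begin{asp}[Resources]\label{asRes}
Given the past and $|x_k|>d$, we have $N_k=j$ with probability $l_j$, $j=0,\dots,N_{\max}$, where $0<l_0<1$.
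\end{asp}

If $N_k=j\geq1$, the buffer is overwritten by $\tau_j\geq1$ inputs. These are obtained by iterating \eqref{plant} under a fixed sequence of the laws $\kappa_1,\dots,\kappa_m$. If $N_k=0$, the buffer is shifted. Its first entry is applied, and an empty buffer gives $u_k=0$. In scheme $A2$ of \cite{dlq}, the coarse law $\kappa_1$ costs one unit, the fine law $\kappa_2$ costs $\eta$ units, and $\tau_j=\lfloor j/\eta\rfloor+(j \bmod\eta)$ if the buffer is long enough. Predictions are exact, so a non-empty buffer always supplies $\kappa_i(x_k)$ for some $i$.

While $|x_k|>d$, the list of laws held in the buffer is a finite Markov chain with transition matrix $\Pi=\{\pi_{ij}\}$. State $1$ is the empty buffer. It can be reached from every state, so $\Pi$ has a unique stationary distribution $\bar\pi$. Conditioning on the age and length of the last sequence written gives
\begin{equation}
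\mu\triangleq\bar\pi_1=\frac1{1-l_0}\sum_{j\geq1}l_j\,l_0^{\tau_j}\in(0,1). \label{mu}
\end{equation}

\begin{asp}[Common Lyapunov function]\label{asV}
There are $V:\R^n\to\R_{\geq0}$, $\varphi_1,\varphi_2\in\mathcal K_\infty$ and gains $\alpha,\rho_1,\dots,\rho_m\geq0$ such that, for all $x$ and $i$,
\begin{gather}
\varphi_1(|x|)\leq V(x)\leq\varphi_2(|x|), \label{sandwich}\\
V(f(x,0))\leq\alpha V(x),\qquad V(f(x,\kappa_i(x)))\leq\rho_iV(x). \label{gains}
\end{gather}
\end{asp}

Let $\sigma_1=\alpha$ and, for $i>1$, let $\sigma_i$ be the gain of the law applied in buffer state $i$. The certification matrix is
\[
\T=\text{diag}\{\sigma_i\}\,\Pi .
\]
By \cite[Corollaries 1 and 2]{dlq}, $\E\{V(x_k)\}$ is bounded if $\T$ is Schur stable.

\section{The best certificate for a given plant}
We fix the buffer chain and let everything else vary. A plant is \emph{certifiable} if there are laws $\kappa_i$, a function $V$ and gains for which Assumption~\ref{asV} holds and $\T$ is Schur stable. It is \emph{quadratically certifiable} if one can take $V(x)=(x^TPx)^p$, with $P$ positive definite and $p>0$. The designer is granted any laws at the given processing costs, which can only strengthen a negative result.

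\begin{asp}[Plant]\label{asPlant}
$f(x,u)=Ax+bu$, where $n\geq2$, the pair $(A,b)$ is controllable, and the eigenvalues of $A$ satisfy $|\lambda_1|\geq\dots\geq|\lambda_n|>0$ and $\lambda\triangleq|\lambda_1|>1$.
\end{asp}

Call $(\alpha,\rho)$, with $0<\rho<1$, \emph{admissible} if \eqref{sandwich} and \eqref{gains} hold for some $V$ and one law with gain $\rho$. Since $A$ has unbounded orbits, $\alpha>1$. Define
\begin{equation}
D(A)\triangleq1+\inf\Big\{\frac{\ln\alpha}{\ln(1/\rho)}:\ (\alpha,\rho)\text{ admissible}\Big\}. \label{Ddef}
\end{equation}
Let $D_{\rm q}(A)$ be the same quantity with $V$ restricted to the form $(x^TPx)^p$. Neither number depends on $b$, because controllable single-input pairs with the same $A$ are similar.

\begin{theorem}\label{thReduce}
Under Assumptions \ref{asRes} and \ref{asPlant}, and for any number of laws, the plant is certifiable if and only if $\mu D(A)<1$. It is quadratically certifiable if and only if $\mu D_{\rm q}(A)<1$.
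\end{theorem}

{\bf Proof:} See Appendix A.

Stability itself, in the sense that $\E\{\varphi(|x_k|)\}$ is bounded for some $\varphi\in\mathcal K_\infty$, places no restriction on $\mu$.

\begin{lemma}\label{lemDeadbeat}
Let Assumptions \ref{asRes} and \ref{asPlant} hold, and let every law be $\kappa_i(x)=Kx$ with $(A+bK)^n=0$. Then $\sup_k\E\{|x_k|^p\}<\infty$ for some $p>0$.
\end{lemma}

{\bf Proof:} See Appendix B.

Thus $D(A)$ is the factor by which the best certificate understates the range of $\mu$ that can be tolerated in this sense. The gap can also appear for mean-square stable loops.

\begin{example}\label{exCyclic}
Let $y_{k+n}=\lambda^ny_k+u_k$, with $\lambda>1$ and $x_k=(y_k,\dots,y_{k+n-1})^T$. Apply zero input at the multiples of $n$ and any law at all other times. Then $y_{jn}=\lambda^{jn}y_0$, whereas $V(x_{jn})\leq(\alpha\rho^{n-1})^jV(x_0)$. Hence $\alpha\rho^{n-1}>1$ and $D(A)\geq n$. Yet E-SAC with the law $\kappa(x)=-\lambda^nx(1)$ gives $\E\{y_{k+n}^2\}\leq\lambda^{2n}(d^2+l_0\E\{y_k^2\})$. The second moment is therefore bounded if $l_0\lambda^{2n}<1$.
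\end{example}

This plant is special, since one periodic pattern of losses makes it uncontrollable. The results below use only the moduli of the eigenvalues.

\section{The dimension barrier}
Let $H:[0,n]\to\R$ be the piecewise linear interpolation of $H(j)=\sum_{i\leq j}\ln|\lambda_i|$, $j=0,\dots,n$. This function is concave. The \emph{Lyapunov dimension} \cite{ky} of $A$ is
\[
L\triangleq\max\{s\in[0,n]:\ H(s)\geq0\}\in(1,n].
\]
It equals $n$ exactly when $|\det A|\geq1$, which can happen with only one unstable eigenvalue. For $\gamma>0$, put $M_\gamma\triangleq\prod_i\max\{1,|\lambda_i|/\gamma\}$, so that $M_1=M$. Then
\begin{equation}
M_\gamma\geq e^{H(s)}\gamma^{-s},\qquad 0\leq s\leq n. \label{Mbound}
\end{equation}
This is clear for integer $s$, and the logarithm of the right-hand side is linear between integers.

\subsection{Quadratic Lyapunov functions}
The next lemma is the minimum-energy Riccati identity of \cite{em,elia}, applied to $A/\gamma$.

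\begin{lemma}\label{lemRic}
Let Assumption \ref{asPlant} hold and $0<\gamma<\lambda$. Let $X_\gamma\subset\R^n$ be the invariant subspace of $A$ that belongs to the eigenvalues of modulus at most $\gamma$. There is a positive semidefinite quadratic form $Q_\gamma$ with kernel $X_\gamma$ such that, for all $x$,
\begin{equation}
M_\gamma^{-2}Q_\gamma(Ax)+(1-M_\gamma^{-2})\min_uQ_\gamma(Ax+bu)=\gamma^2Q_\gamma(x). \label{ric}
\end{equation}
\end{lemma}

\begin{theorem}\label{thQuad}
Under Assumption \ref{asPlant}, $D_{\rm q}(A)=L$. Linear laws suffice to approach this value.
\end{theorem}

{\bf Proof:} See Appendix C for both statements.

\subsection{Arbitrary Lyapunov functions and control laws}
For $s>1$, define
\begin{equation}
h(s)\triangleq\frac12\ln\frac{s^s}{(s-1)^{s-1}}=\frac{\ln s}2+\frac{s-1}2\ln\frac s{s-1}\leq\frac12\ln(es). \label{hdef}
\end{equation}
The main result needs less than Assumption~\ref{asV}. It also allows a bounded non-linearity, such as the sine term in the example of \cite{dlq}.

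\begin{theorem}\label{thMain}
Let $(A,b)$ be as in Assumption \ref{asPlant}, and let $f(x,u)-Ax-bu$ be bounded on $\R^n\times\R$. Let $\kappa:\R^n\to\R$ and $V:\R^n\to\R_{\geq0}$ be any functions with $V(x)\to\infty$ as $|x|\to\infty$. Suppose that $\alpha>0$, $0<\rho<1$, and
\begin{equation}
V(f(x,0))\leq\alpha V(x),\qquad V(f(x,\kappa(x)))\leq\rho V(x) \label{weak}
\end{equation}
for all $x$ outside a bounded set. Then, for every $s\in(1,n]$,
\begin{equation}
\frac{\ln\alpha}{\ln(1/\rho)}\ \geq\ \frac{(s-1)\ln\lambda}{\ln\lambda+[h(s)-H(s)]_+}. \label{main}
\end{equation}
\end{theorem}

{\bf Proof:} See Appendix D.

The proof selects the open-loop steps as an adversary would. By \eqref{ric}, wherever some input makes $Q_\gamma$ small, zero input makes it large. If \eqref{main} failed, this choice would produce states at which $V$ is small compared with a power of $|x|$. Restarting from those states with a smaller $\gamma$ lowers the power, and repeating the step defeats every positive power. At that point, opening the loop at most once in $n$ steps drives $V$ below one while the state stays large, which is a contradiction.

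\begin{corol}\label{corMain}
Under Assumption \ref{asPlant}, $D(A)\leq L$, and:
\begin{enumerate}
\item[(a)] $D(A)=n$ if $|\det A|^2\geq n^n/(n-1)^{n-1}$, and in particular if $|\det A|\geq\sqrt{en}$;
\item[(b)] $\displaystyle D(A)\geq1+(L-1)\Big(1+\frac{\ln(eL)}{2\ln\lambda}\Big)^{-1}$;
\item[(c)] $\displaystyle D(A)\geq L\Big(1-\frac{\ln(eL)}{2\ln M}\Big)$.
\end{enumerate}
\end{corol}

{\bf Proof:} See Appendix E.

In case (a), the plant is certifiable if and only if $\mu<1/n$. By (c), $D(A)/L\to1$ along any sequence of plants with $\ln(eL)/\ln M\to0$.

\begin{remark}
The barrier also applies to the random-time drift condition of \cite{qgmy}. That condition reads $\alpha\E\{\rho^{\Delta-1}\}<1$, where $\Delta$ is the return time of the buffer chain to the empty state. Since $\E\{\Delta\}=1/\mu$, Jensen's inequality gives $\mu\ln\alpha+(1-\mu)\ln\rho<0$. The right-hand side of \eqref{main} must therefore be less than $1/\mu-1$. Contraction is assumed in \cite{qgmy} only outside the triggering ball, which Theorem~\ref{thMain} permits.
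\end{remark}

\subsection{One Lyapunov function per law}
A familiar relaxation uses functions $V_0,\dots,V_m$, each satisfying \eqref{sandwich}. Here $V_0$ has gain $\alpha$ under zero input, $V_i$ has gain $\rho_i$ under $\kappa_i$, and $V_i\leq\omega V_j$ for all $i,j$ and some $\omega\geq1$. An entry of $\T$ is then multiplied by $\omega$ whenever its transition changes the active function. This relaxation is limited by the same number.

\begin{corol}\label{corMulti}
Under Assumptions \ref{asRes} and \ref{asPlant}, the modified matrix can be Schur stable only if
\[
D(A)<1+\frac{1-\mu}{\mu(1-l_0)} .
\]
\end{corol}

{\bf Proof:} See Appendix E.

The last fraction is the mean duration of a run of non-empty states of the buffer chain.

\section{Sharpness of the bounds}
Example~\ref{exCyclic} has $D(A)=L=n$ for all $n\geq2$ and $\lambda>1$, so the upper bound is attained. The correction terms in the lower bounds are needed as well.

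\begin{theorem}\label{thSharp}
Among the plants that satisfy Assumption \ref{asPlant}, there are:
\begin{enumerate}
\item[(a)] for every $a>1$, a sequence with $L=n\to\infty$, spectral radius tending to $a$, and
\[
D(A)=(2+o(1))\,\frac{n\ln a}{\ln n};
\]
\item[(b)] for infinitely many $n$, a plant with $|\det A|\geq\sqrt n/240$ and $D(A)\leq(n+1)/2$;
\item[(c)] for every $\delta\in(0,2)$, a second-order plant with $\det A=\delta$ and $D(A)<2$.
\end{enumerate}
The upper bounds on $D(A)$ are obtained with a norm $V$ and a linear law.
\end{theorem}

{\bf Proof:} See Appendix F.

For the plants in (a), the two sides of Corollary~\ref{corMain}(b) have ratio tending to one. A non-Euclidean norm then certifies a range of $\mu$ that is asymptotically $\ln n/(2\ln a)$ times the quadratic range. Parts (b) and (c) show that the determinant threshold in Corollary~\ref{corMain}(a) has the right order, and that it is exact for $n=2$.

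\section{Numerical Examples}
We use the resources of \cite[Section VI]{dlq}: scheme $A2$ with $\eta=2$, $l_0=0.6$ and $l_1=\dots=l_4=0.1$. Then $(\tau_1,\dots,\tau_4)=(1,1,2,2)$, and \eqref{mu} gives $\mu=0.48$. A plant satisfying Assumption~\ref{asPlant} is certifiable exactly when $D(A)<25/12\approx2.083$.

Every such plant of order two is thus certifiable. None of order three with $|\det A|\geq2.6$ is. By Corollary~\ref{corMulti}, the relaxation of Section IV-C requires $D(A)<3.71$, which excludes all fourth-order plants with $|\det A|\geq3.08$. Example~\ref{exCyclic} with $n=3$ and $\lambda=1.08$ has $l_0\lambda^6<0.96$. Its loop has a bounded second moment, but the plant is not certifiable.

To see the effect of stable modes, take the linear part of the scalar example of \cite{dlq} and append six of them:
\[
A=\text{diag}\{-1.34,a_2,\dots,a_7\},\qquad b=(1,\dots,1)^T,
\]
with distinct $a_i\in[0.98,1)$. Here $\ln\lambda>0.2926$, $H(7)>0.1714$ and $h(7)<1.4355$. Theorem~\ref{thMain} with $s=7$ gives $D(A)>2.12$. Hence no laws and no $V$ satisfying Assumption~\ref{asV} make $\T$ Schur stable.

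Nevertheless, the laws $\kappa_i(x)=1.34x(1)+\rho_i|x(1)|$, with $\rho_1=0.9$ and $\rho_2=0.45$, keep $\E\{|x_k|\}$ bounded. The function $|x(1)|$ satisfies \eqref{gains} with $\alpha=1.34$, which is below the limit $1.3527$ computed in \cite{dlq}. It is at most $d$ when the sensor is silent. So \cite[Theorem 1]{dlq}, which allows semidefinite functions, bounds $\E\{|x_k(1)|\}$ and hence $\E\{|u_k|\}$. The other coordinates are stable filters of $u_k$. This cascade argument cannot be replaced by a certificate that satisfies \eqref{sandwich}.

\section{Conclusion}
For the single-input linear plants of Assumption~\ref{asPlant}, optimising the common Lyapunov function and the control laws improves the E-SAC certificate only up to a limit set by the Lyapunov dimension. The limit is exactly $1/L$ for powers of quadratic forms. For all functions it is exactly $1/n$ when $|\det A|\geq\sqrt{en}$, and otherwise it exceeds $1/L$ by at most a logarithmic factor at a fixed spectral radius. We have not determined $D(A)$ for individual plants between the two bounds, and we have not treated plants with several inputs.

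\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Proof of Theorem \ref{thReduce}}
Let $\T$ be Schur stable. After a small increase of the gains, we may assume that all are positive. The vector $\zeta=\sum_{k\geq0}\T^k\mathbf 1$ satisfies $\zeta\succ0$ and $\T\zeta\prec\zeta$. By concavity of the logarithm,
\begin{equation}
\ln\sigma_i+\sum_j\pi_{ij}\ln\zeta_j<\ln\zeta_i . \label{jensen}
\end{equation}
Averaging over $\bar\pi$ gives $\sum_i\bar\pi_i\ln\sigma_i<0$. With $\rho=\min_i\rho_i$, it follows that
\begin{equation}
\mu\ln\alpha+(1-\mu)\ln\rho<0. \label{logcond}
\end{equation}
Since $\alpha>1$, we have $\rho<1$. Thus $(\alpha,\rho)$ is admissible, and $\mu D(A)<1$.

Conversely, if $\mu D(A)<1$, some admissible pair satisfies \eqref{logcond}. Use its law for every $\kappa_i$, and let $g_i=\ln\sigma_i$. Then $\bar g\triangleq\sum_i\bar\pi_ig_i<0$. The chain has one recurrent class, so the range of $I-\Pi$ is the orthogonal complement of $\bar\pi$. Hence $v-\Pi v=g-\bar g\mathbf 1$ for some $v$. Put $\zeta=\mathbf 1+pv$. As $p\downarrow0$,
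\[
\sigma_i^p(\Pi\zeta)_i-\zeta_i=p\bar g+O(p^2).
\]
For small $p>0$, this is negative for all $i$, and $\zeta\succ0$. The non-negative matrix $\text{diag}\{\sigma_i^p\}\Pi$ is therefore Schur stable. It is the certification matrix of $V^p$, which also satisfies \eqref{sandwich}. Strictly ordered gains, as in \cite{dlq}, are obtained by a further small increase. Both directions preserve the class of powers of quadratic forms. \done

\subsection{Proof of Lemma \ref{lemDeadbeat}}
Draw the resources from an i.i.d.\ sequence with law $\{l_j\}$, whose values are ignored when $|x_k|\leq d$. Let $C=\max\{1,\|A\|,\|A+bK\|\}^n$, in the spectral norm. We always have $|x_{k+n}|\leq C|x_k|$. If one of $x_k,\dots,x_{k+n-1}$ lies in the triggering ball, then $|x_{k+n}|\leq Cd$. If none does and all $n$ draws are non-zero, then $x_{k+n}=0$. Hence
\[
\E\{|x_{k+n}|^p\}\leq(Cd)^p+\big(1-(1-l_0)^n\big)C^p\,\E\{|x_k|^p\}.
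\]
The last coefficient is less than one for small $p>0$. \done

\subsection{Proofs of Lemma \ref{lemRic} and Theorem \ref{thQuad}}
\emph{Lemma \ref{lemRic}.} Work in the quotient $\R^n/X_\gamma$. Let $F$ be the map induced by $A/\gamma$, and keep the name $b$ for the image of $b$. All eigenvalues of $F$ lie outside the unit circle, $|\det F|=M_\gamma>1$, and $(F,b)$ is controllable. So $W=\sum_{k\geq1}F^{-k}bb^T(F^{-k})^T$ is positive definite, and
\[
FWF^T=W+bb^T .
\]
Let $P=W^{-1}$ and $Q(x)=x^TPx$. Taking determinants gives $M_\gamma^2=1+b^TPb$. Taking inverses gives, with $z=Fx$,
\[
Q(x)=Q(z)-\frac{(b^TPz)^2}{M_\gamma^2},\qquad\text{whereas}\qquad \min_uQ(z+bu)=Q(z)-\frac{(b^TPz)^2}{M_\gamma^2-1}.
\]
Eliminate $(b^TPz)^2$, multiply by $\gamma^2$, and let $Q_\gamma$ be the pull-back of $Q$ to $\R^n$. This gives \eqref{ric}. \done

\emph{Theorem \ref{thQuad}, lower bound.} Taking a power of $V$ leaves the ratio in \eqref{Ddef} unchanged. After a change of coordinates, we may thus assume $V(x)=|x|$. The largest singular value of $A$ is at most $\alpha$. On the hyperplane $b^TAx=0$, we have $|Ax|\leq|Ax+b\kappa(x)|\leq\rho|x|$. So all other singular values are at most $\rho$. By Weyl's inequality \cite{weyl}, $|\lambda_1\cdots\lambda_j|$ is at most the product of the $j$ largest singular values. Therefore $H(s)\leq\ln\alpha+(s-1)\ln\rho$ for $s=1,\dots,n$, and by interpolation for all $s\in[1,n]$. Taking $s=L$ gives $D_{\rm q}(A)\geq L$.

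\emph{Upper bound.} Fix $\gamma\in(0,1)$. The minimiser in \eqref{ric} is a linear law $u=Kx$ that vanishes on $X_\gamma$. The minimum lies between $0$ and $Q_\gamma(Ax)$, so \eqref{ric} gives
\[
Q_\gamma(Ax)\leq\gamma^2M_\gamma^2Q_\gamma(x),\qquad Q_\gamma(Ax+bKx)\leq\gamma^2Q_\gamma(x).
\]
Let $x''$ be the spectral projection of $x$ onto $X_\gamma$, and let $0<\varepsilon<(1-\gamma)/2$. Choose an inner-product norm $\|\cdot\|$ on $X_\gamma$ in which $A$ has norm at most $\gamma+\varepsilon$. Put $V(x)^2=Q_\gamma(x)+t^2\|x''\|^2$. With respect to the spectral splitting, $A$ is block diagonal. Its gain is at most $\gamma M_\gamma$, because $\gamma M_\gamma\geq\lambda>\gamma+\varepsilon$. The matrix $A+bK$ is block triangular. Its diagonal blocks have norm at most $\gamma+\varepsilon$, and its off-diagonal block has norm $O(t)$. For small $t>0$, the pair $(\gamma M_\gamma,\gamma+2\varepsilon)$ is therefore admissible with this $V$. Letting $\varepsilon\to0$ gives
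\[
D_{\rm q}(A)\leq\frac{\ln M_\gamma}{\ln(1/\gamma)} .
\]
The right-hand side tends to $n$ as $\gamma\to0$, which settles the case $L=n$. If $L<n$, let $j=\lfloor L\rfloor$. Then $H(j)\geq0>H(j+1)$, and we may take $\gamma=|\lambda_{j+1}|<1$. The right-hand side becomes $j+H(j)/\ln(1/\gamma)=L$. \done

\subsection{Proof of Theorem \ref{thMain}}
Fix $s$, let $\beta=[h(s)-H(s)]_+$, and let $c_*$ be the right-hand side of \eqref{main}. Thus $0<c_*\leq s-1\leq n-1$. Suppose that \eqref{main} fails. Increase $\alpha$ if it is not above one, and replace $V$ by a power of itself. We may then assume
\[
\alpha=e^c,\qquad\rho=e^{-1},\qquad 0<c<c_* .
\]
Write $\bar V=\max\{1,V\}$ and $w(x,u)=f(x,u)-Ax-bu$.

\emph{Step 1: Amplification.} For $r\geq0$ and $\varepsilon>0$, an \emph{$(r,\varepsilon)$-rule} consists of a seminorm $\nu$ and a set $\mathcal O\subseteq\R^n$ such that
\begin{align}
\nu(Ax)&\geq e^{cr+2\varepsilon}\nu(x)&&\text{for }x\in\mathcal O, \label{ruleO}\\
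\nu(Ax+bu)&\geq e^{-r+2\varepsilon}\nu(x)&&\text{for }x\notin\mathcal O\text{ and all }u. \label{ruleC}
\end{align}
A \emph{path} of the rule makes the open step $x_{k+1}=f(x_k,0)$ if $x_k\in\mathcal O$, and the closed step $x_{k+1}=f(x_k,\kappa(x_k))$ otherwise. Its \emph{balance} $B_k$ starts at $B_0=0$, rises by $c$ at each open step and falls by $1$ at each closed step.

\begin{lemma}\label{lemAmp}
Let $(\nu,\mathcal O)$ be an $(r,\varepsilon)$-rule, and suppose that $\nu/\bar V^r$ is unbounded on $\R^n$. Then:
\begin{enumerate}
\item[(i)] for every large $R$, some path has $\nu(x_k)>R$ for all $k$, and $\inf_kB_k>-\infty$;
\item[(ii)] $\nu/\bar V^{r+\varepsilon/(2c)}$ is unbounded.
\end{enumerate}
\end{lemma}

{\bf Proof:} Take $R>0$ so large that $e^{-r}(e^{2\varepsilon}-e^\varepsilon)R\geq\sup\nu(w)$, and that $\nu(x)>R$ implies both $V(x)>1$ and \eqref{weak}. From a state with $\nu(x)>R$, an open step then multiplies $\nu$ by at least $e^{cr+\varepsilon}$, and a closed step multiplies it by at least $e^{-r+\varepsilon}$.

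Choose $x_0$ with $\nu(x_0)>Re^r\bar V(x_0)^r$. In particular, $V(x_0)>1$. Along its path, put $v_k=\ln V(x_0)+B_k$. We claim that, for all $k$,
\begin{equation}
v_k>0,\qquad V(x_k)\leq e^{v_k},\qquad\nu(x_k)>R\,e^{r(v_k+1)+\varepsilon k}. \label{invariant}
\end{equation}
This holds for $k=0$. If it holds at $k$, then $\nu(x_k)>R$, so the last two inequalities hold at $k+1$. Since $v_{k+1}\geq v_k-1>-1$, the third one gives $\nu(x_{k+1})>R$. Hence $1<V(x_{k+1})\leq e^{v_{k+1}}$, and the first one holds too. This proves \eqref{invariant}, and with it (i). Finally, $\bar V(x_k)\leq e^{v_k}$ and $v_k\leq v_0+ck$, so
\[
\frac{\nu(x_k)}{\bar V(x_k)^{r+\varepsilon/(2c)}}\geq R\exp\Big(\varepsilon k-\frac{\varepsilon v_k}{2c}\Big)\to\infty .
\]
This proves (ii). \done

\emph{Step 2: A rule for every $r$, with the same $\varepsilon$.} Put
\[
r_0=\frac{\ln\lambda+\beta}{s-1}=\frac{\ln\lambda}{c_*},
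\]
and fix $\varepsilon>0$ such that
\begin{equation}
2s\varepsilon\leq(c_*-c)r_0,\qquad 2\varepsilon<\frac{\ln s}{2(s-1)}. \label{eps}
\end{equation}

For $0\leq r\leq r_0$, take $\mathcal O=\R^n$ and $\nu_r(x)=|y^Tx|$, where $y\in\mathbb C^n\setminus\{0\}$ satisfies $y^TA=\lambda_1y^T$. Then $\nu_r(Ax)=\lambda\nu_r(x)$, and $\ln\lambda=c_*r_0\geq cr+2\varepsilon$. This is an $(r,\varepsilon)$-rule.

For $r>r_0$, let $\theta=e^{-r+2\varepsilon}$ and $\gamma=\theta\sqrt{s/(s-1)}$. Since $H(s)\leq s\ln\lambda$, we have $\beta\geq h(s)-s\ln\lambda$, and so $r_0\geq h(s)/(s-1)-\ln\lambda$. By \eqref{hdef} and \eqref{eps},
\[
\ln\gamma<\ln\lambda+2\varepsilon-\frac{\ln s}{2(s-1)}<\ln\lambda .
\]
Lemma~\ref{lemRic} therefore applies. Take
\[
\nu_r=Q_\gamma^{1/2},\qquad\mathcal O=\{x:\ \min_uQ_\gamma(Ax+bu)<\theta^2Q_\gamma(x)\}.
\]
Condition \eqref{ruleC} holds by definition. For $x\in\mathcal O$, \eqref{ric} gives $Q_\gamma(Ax)\geq M_\gamma^2(\gamma^2-\theta^2)Q_\gamma(x)$. By \eqref{Mbound} and $\gamma^2-\theta^2=\gamma^2/s$,
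\[
M_\gamma^2(\gamma^2-\theta^2)\geq\frac{e^{2H(s)}\gamma^{2-2s}}s=e^{2H(s)-2h(s)}\theta^{2-2s}\geq e^{-2\beta}\theta^{2-2s}.
\]
Now $(s-1)r-\beta\geq c_*r$, because equality holds at $r_0$ and $s-1\geq c_*$. Using \eqref{eps},
\[
\ln\big(e^{-\beta}\theta^{1-s}\big)\geq c_*r-2(s-1)\varepsilon\geq cr+2\varepsilon .
\]
So \eqref{ruleO} holds as well.

\emph{Step 3: Iteration.} The kernels of $\nu_r$ do not increase with $r$. Indeed, $\gamma$ decreases with $r$, and $y^T$ vanishes on $X_\gamma$ for $\gamma<\lambda$. Hence, for $r\leq r'$, the seminorm $\nu_r$ is bounded by a constant multiple of $\nu_{r'}$. The function $\nu_0/\bar V^0=\nu_0$ is unbounded. By Lemma~\ref{lemAmp}(ii) and induction, $\nu_r/\bar V^r$ is unbounded for every $r=j\varepsilon/(2c)$, $j=0,1,\dots$. As $\bar V\geq1$, we conclude that
\begin{equation}
|x|/\bar V(x)^r\quad\text{is unbounded for every }r\geq0. \label{slow}
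\end{equation}

\emph{Step 4: A rule with few open steps.} Use controller canonical coordinates, in which
\[
Ax+bu=\Big(x(2),\dots,x(n),\ \sum_ja_jx(j)+u\Big)^T,\qquad|a_1|=|\det A|>0 .
\]
For $r\geq2$, define the norm and the set
\[
\nu(x)=\max_je^{(j-1)(r-2)}|x(j)|,\qquad
\mathcal O=\{x:\ \text{the maximum is attained only at }j=1\}.
\]
If $x\notin\mathcal O$, a maximising entry is shifted by one place. Thus \eqref{ruleC} holds with $\varepsilon=1$. For large $r$, every $x\in\mathcal O$ satisfies
\begin{equation}
\max_{j\geq2}|x(j)|\leq\tfrac14|a_1|\nu(x),\qquad\Big|\sum_ja_jx(j)\Big|\geq\tfrac12|a_1|\nu(x). \label{cone}
\end{equation}
For such $x$, we get $\nu(Ax)\geq\frac12|a_1|e^{(n-1)(r-2)}\nu(x)$. Since $c<n-1$, we can fix $r$ so large that \eqref{cone} holds and $(\nu,\mathcal O)$ is an $(r,1)$-rule.

Let $\bar w$ bound the entries of $w$ in modulus. By \eqref{slow} and Lemma~\ref{lemAmp}(i), this rule has a path with $\inf_kB_k>-\infty$ and $\nu(x_k)>8n\bar w/|a_1|$ for all $k$. Suppose that $x_k\in\mathcal O$ and $1\leq i\leq n-1$. By the shift structure, $x_{k+i}(1)$ is within $n\bar w$ of $x_k(i+1)$, and $x_{k+i}(n+1-i)$ is within $n\bar w$ of $\sum_ja_jx_k(j)$. By \eqref{cone},
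\[
|x_{k+i}(1)|\leq\tfrac14|a_1|\nu(x_k)+n\bar w\leq\tfrac12|a_1|\nu(x_k)-n\bar w\leq|x_{k+i}(n+1-i)| .
\]
Since $n+1-i\geq2$, we have $x_{k+i}\notin\mathcal O$. Each open step is thus followed by at least $n-1$ closed steps. It follows that
\[
B_k\leq(c+1)(k/n+1)-k\to-\infty ,
\]
which is a contradiction. \done

\subsection{Proofs of Corollaries \ref{corMain} and \ref{corMulti}}
\emph{Corollary \ref{corMain}.} Theorem~\ref{thQuad} gives $D(A)\leq L\leq n$. For (a), the hypothesis says that $H(n)\geq h(n)$, so take $s=n$ in \eqref{main}. For (b), take $s=L$, and use $H(L)\geq0$ and \eqref{hdef}.

For (c), let $t=\ln(eL)/(2\ln M)$. We may assume $t<1$. Let $n_u\in[1,L]$ be the number of eigenvalues outside the unit circle, so that $H(n_u)=\ln M$. Put $s=(1-t)L+tn_u\in(1,L]$. By concavity, $H(s)\geq t\ln M=\frac12\ln(eL)\geq h(s)$. Hence \eqref{main} gives $D(A)\geq s\geq(1-t)L$. \done

\emph{Corollary \ref{corMulti}.} Repeat the argument for \eqref{jensen} with the modified matrix, again with positive gains and $\rho=\min_i\rho_i$. Transitions out of the empty state have stationary frequency $\mu(1-l_0)$, and so do transitions into it from the other states. All of these carry the factor $\omega$. Therefore
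\[
\mu\ln\alpha+(1-\mu)\ln\rho+2\mu(1-l_0)\ln\omega<0 .
\]
Since $\alpha>1$, this implies $\rho<1$ and $\mu(1-l_0)\ln(\alpha\omega^2)<(1-\mu)\ln(1/\rho)$. For every $i$, we have $V_i(Ax)\leq\omega\alpha V_0(x)\leq\omega^2\alpha V_i(x)$. So $(\alpha\omega^2,\rho)$ is admissible, and the claim follows from \eqref{Ddef}. \done

\subsection{Proof of Theorem \ref{thSharp}}
\emph{The contraction.} This paragraph is a real version of the construction in \cite{gmp,queffelec,montgomery}. Let $p\equiv3\pmod4$ be prime and $n=2p-1$. Let $\chi$ be a multiplicative character modulo $p$ of order $p-1$, and put
\[
\omega_j=\chi(j)e^{2\pi\mathrm ij/p},\qquad j=1,\dots,p-1 .
\]
For $1\leq k<p(p-1)$, the sum $\sum_j\omega_j^k$ is a Gauss sum in which at least one of the two characters is non-trivial. Its modulus is thus $0$, $1$ or $\sqrt p$. Since $p$ and $p-1$ are coprime, $\omega_j$ determines both of its factors, so the $\omega_j$ are distinct. Likewise, $\bar\omega_j=\omega_i$ would force $i\equiv-j$ and $\chi(-j^2)=1$. This means $j^2\equiv-1\pmod p$, which is impossible.

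Regard $\mathbb C^{p-1}$ as a real space of dimension $n-1$, and define
\[
T=e^{-1/p}\,\text{diag}\{\omega_j\},\qquad g=\frac{T\mathbf 1}{\sqrt p},\qquad
\psi(z)=\text{Re}\sum_jz(j),\qquad\|z\|=\sup_{k\geq0}|\psi(T^kz)| .
\]
As a real map, $T$ has the $n-1$ distinct eigenvalues $e^{-1/p}\omega_j$ and $e^{-1/p}\bar\omega_j$. Both $g$ and $\psi$ have a non-zero component for each of them. So $(T,g)$ is controllable, $(\psi,T)$ is observable, and $\|\cdot\|$ is a norm. Clearly $\|Tz\|\leq\|z\|$ and $|\psi(z)|\leq\|z\|$. Moreover, $\|g\|\leq1$, because $e^{-k/p}|\sum_j\omega_j^k|\leq\sqrt p$ for all $k\geq1$. For $k<p(p-1)$ this is the Gauss sum bound, and for the remaining $k$ it follows from $(p-1)e^{-(p-1)}\leq1$. Finally, the real determinant of $T$ is $e^{-2(p-1)/p}\geq e^{-2}$, and $\psi(T^{-1}g)=(p-1)/\sqrt p\geq\sqrt n/2$.

\emph{The plant.} Given $0<\varepsilon\leq\rho<1<a$, let $x=(\xi,z)\in\R\times\mathbb C^{p-1}$ evolve by
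\[
\xi_{k+1}=a\xi_k-\varepsilon\psi(z_k)+u_k,\qquad z_{k+1}=\rho Tz_k+\varepsilon\xi_kg .
\]
This plant is controllable, because the input sets $\xi$ freely and $(T,g)$ is controllable. Take $V(x)=|\xi|+\|z\|$ and $\kappa(x)=-a\xi+\varepsilon\psi(z)$. By the triangle inequality, $(a+\varepsilon,\rho)$ is admissible. The Schur complement formula gives
\begin{equation}
\det A=\det(\rho T)\Big(a+\frac{\varepsilon^2}\rho\psi(T^{-1}g)\Big)\geq\frac{\rho^{n-1}\varepsilon^2\sqrt n}{15}. \label{detA}
\end{equation}

\emph{(a)} For large $p$, take $\varepsilon=1/\ln n$ and $\rho^{n-1}=15(\ln n)^2/\sqrt n$. Then $\varepsilon\leq\rho<1$, and \eqref{detA} gives $\det A\geq1$, so $L=n$. The spectral radius is at most $a+\varepsilon$. Once $a-\varepsilon\geq1+\varepsilon$, the cone $\|z\|\leq|\xi|$ is invariant under $A$, and on it $|\xi|$ grows by a factor of at least $a-\varepsilon$ per step. Hence the spectral radius tends to $a$. By \eqref{Ddef},
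\[
D(A)\leq1+\frac{(n-1)\ln(a+\varepsilon)}{\frac12\ln n-2\ln\ln n-\ln15}=(2+o(1))\frac{n\ln a}{\ln n}.
\]
Corollary~\ref{corMain}(b) gives the matching lower bound.

\emph{(b)} Take $a=3/2$, $\varepsilon=1/2$ and $\rho^{n-1}=1/4$. By \eqref{detA}, $\det A\geq\sqrt n/240$. For large $p$ this exceeds one, so Assumption~\ref{asPlant} holds. The admissible pair $(2,\rho)$ gives $D(A)\leq1+(n-1)/2$.

\emph{(c)} For large $\alpha$, put $t=\alpha-\delta/\alpha$ and $\rho=\delta/(t+\alpha)$. Let
\[
Ax+bu=\big(x(2),\ tx(2)-\delta x(1)+u\big)^T,\qquad V(x)=\max\Big\{|x(2)|,\ \frac{|tx(2)-\delta x(1)|}\alpha\Big\}.
\]
This plant is controllable, with determinant $\delta$ and trace $t>2$, so it satisfies Assumption~\ref{asPlant}. The function $V$ is a norm, and $V(Ax)\leq\max\{\alpha,t+\delta/\alpha\}V(x)=\alpha V(x)$. Use the linear law that makes the next state $(x(2),\rho x(2))^T$. Since $\delta-t\rho=\alpha\rho$, the value of $V$ at that state is $\rho|x(2)|\leq\rho V(x)$. Finally, $\alpha\rho\to\delta/2<1$ as $\alpha\to\infty$. Hence $D(A)<2$ for large $\alpha$. \done

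\end{document}
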